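# On the State-Tracking Horizon of Rounded and Monotone Recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagonal state-space models (SSMs) are widely held to be unable to compose permutations. The theory behind this view either treats the recurrence as exactly affine or keeps the precision fixed as the input grows. A deployed model rounds its state after every token, which makes the recurrence nonlinear. We determine how much this nonlinearity can help. With real states, every rounded update is monotone. We prove that the longest input on which $D$ monotone units of $p$ bits can accurately track a non-solvable group has length $2^{\Theta(D\sqrt p)}$. Hence a fixed real-diagonal SSM fails at logarithmic precision, on random inputs and with no complexity assumption. For a fixed number of monotone units, $\Theta(\log^2 n)$ bits are necessary and sufficient at length $n$. With complex states the conclusion reverses: one rounded unit on top of a token buffer simulates any finite automaton at all lengths. The lower bound extends a Fourier analysis of group composition to products that are correlated with a hidden state.

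## 1 Introduction

State tracking asks a model to apply a sequence of updates and report the result. Its standard hard instance is multiplication in a non-solvable group such as $A_5$. Merrill et al. (2024) showed that a fixed diagonal SSM with $O(\log n)$ bits of precision, such as Mamba (Gu and Dao, 2023), cannot solve this task unless $\mathsf{TC}^0=\mathsf{NC}^1$.

Their theorem concerns the unrolled, convolutional form of the model. They note that the recurrent form can differ in floating point, and they assume that the difference is negligible. The same paper shows that a nonlinearity inside the recurrence can restore state tracking, and rounding is such a nonlinearity. Heo et al. (2026) likewise leave open how finite precision affects the algebraic obstructions of exact arithmetic. We therefore ask:

<p align="center"><em>For how long can a diagonal recurrence track a non-solvable group when its state is rounded at every step?</em></p>

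Our lower bound uses an idea from reinforcement learning theory. Huang et al. (2026) write the success probability of a group-composition policy in terms of a product of per-step Fourier operators, which exposes its exponential decay in the horizon. We keep this product structure while conditioning on the hidden state of the network. Our contributions are as follows.

1. **A sharp horizon law for real states.** Beyond length $2^{O(D\sqrt p)}$, every cascade of $D$ monotone $p$-bit units is at chance on $A_5$, up to an exponentially small term. This covers real-diagonal SSMs under any monotone rounding, and diagonal RNNs with any monotone activation. A construction attains length $2^{\Omega(D\sqrt p)}$. For a fixed number format, we also show that $L$ layers need width $n^{\Omega(1/L)}$.

2. **Universality of rounding for complex states.** A two-layer complex-diagonal SSM with constant precision and multipliers of modulus at most one can simulate any finite automaton.

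3. **Fourier contraction along a hidden state.** We give a norm in which each random monotone step contracts the relevant Fourier coefficients by a factor $1-2^{-O(\sqrt p)}$.

**Order as the source of the barrier.** Rounding destroys the affine structure of an SSM. On the real line it preserves order, and our results show that order alone prevents state tracking at logarithmic precision. The complex plane offers no such constraint.

## 2 Related Work

**State tracking in SSMs.** Sarrof et al. (2024) and Grazzi et al. (2025) prove unconditional limits at fixed precision. Their arguments repeat an input until the state settles. A $p$-bit counter can take $2^p$ steps to settle, so this approach says nothing once $p\ge\log_2 n$. Shakerinava et al. (2026) characterize the groups that diagonal stacks track at finite precision. Related solvability bounds appear in Heo et al. (2026), Santoni (2026) and *Orbit* (2027). These analyses compose updates as exact affine maps, so they do not cover the dynamics studied here. We know of no earlier lower bound, even a conditional one, for the rounded recurrent form at logarithmic precision.

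**Monotone recurrences.** Cascades of self-connected neurons go back to Fahlman (1991), and IndRNN is a modern example (Li et al., 2018). Giles et al. (1995) and Knorozova and Ronca (2024) limit what one such network can compute on all lengths. They do not determine the horizon as a function of precision. A single unit with nondecreasing updates is a monotone read-once branching program, a model studied in pseudorandomness (Meka and Zuckerman, 2013; Doron et al., 2021).

**Computing with rounding errors.** Foerster (2017) used floating-point effects to make deep linear networks nonlinear. Our complex construction combines that observation with the block-buffering technique of Peng et al. (2025) and Siems et al. (2025).

**Techniques.** From Huang et al. (2026) we take the product of Fourier operators, and our geometric ladder of horizons resembles theirs. Iterated commutators in non-solvable groups are the basis of Barrington (1989). The shrinking of commutators near the identity is Zassenhaus's classical argument, used for diffeomorphisms by Ghys (1993) and in the Solovay–Kitaev theorem. Lipschitz truncation by maximal functions follows Acerbi and Fusco (1984).

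## 3 Problem Setup

**Notation.** $G$ is a finite group of order $M$ with identity $e$. We write $N$ for the last term of its derived series. The subgroup $N$ is normal and is generated by commutators of its own elements. It is nontrivial exactly when $G$ is non-solvable, and $|N|=60$ for both $A_5$ and $S_5$. The constants $c,C,p_0$, and those in asymptotic notation, depend only on $G$.

### 3.1 The Composition Task

**Definition 3.1 (Accuracy).** Let $x_1,\dots,x_n$ be independent and uniform on $G$. The *accuracy* of a network at length $n$ is the probability that it outputs $x_n\cdots x_1$.

### 3.2 Monotone Cascades

A map is *monotone* if it is nondecreasing or nonincreasing.

**Definition 3.2 (Monotone cascade).** A cascade with precision $p\ge1$ has units $1,\dots,D$. Each unit takes at most $2^p$ totally ordered values and has a fixed initial state. Unit $j$ evolves by
$$h^j_t=f^j_t\big(h^j_{t-1};\;x_t,h^1_{t-1},\dots,h^{j-1}_{t-1}\big).$$
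For each setting of the arguments after the semicolon, $f^j_t$ must be monotone in its first argument. The output is any function of $x_n,h^1_n,\dots,h^D_n$. All of these functions may depend on $n$.

The cascade has *depth $L$ and width $d$* if its units form $L$ layers of at most $d$ units, each reading only itself and earlier layers.

The time-$t$ states of earlier units are functions of the listed arguments, so unit $j$ may use them too.

**Which networks are covered?** A coordinate of a real-diagonal SSM is updated by $h\mapsto\mathrm{rd}(\mathrm{rd}(ah)+b)$ or by $h\mapsto\mathrm{rd}(ah+b)$. Here $a$ and $b$ are computed from the token and lower layers. Both maps are monotone for either sign of $a$, whenever the rounding $\mathrm{rd}$ is monotone. This includes IEEE rounding, if we identify $\pm0$ and no NaN occurs. Any monotone activation may be added.

Feed-forward blocks, normalization, residual connections and positional encodings are absorbed into $f^j_t$. Each entry of a convolution buffer is a unit whose update is a constant map. A fixed Mamba network is therefore a cascade with $D=O(1)$. Because the output function is arbitrary, a chain of thought generated after the input is also covered.

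## 4 The Horizon of Real-valued Recurrences

### 4.1 Failure Beyond the Critical Horizon

**Theorem 4.1 (Horizon barrier).** Let $G$ be non-solvable. Every monotone cascade with $D$ units and precision $p$ has accuracy at most
$$\frac1{|N|}+2M\exp\!\big(-n\,2^{-CD\sqrt p}\big).$$

For $D=O(1)$ and $p=o(\log^2n)$, the second term is $\exp(-n^{1-o(1)})$. The impossibility result of Merrill et al. (2024) for real-diagonal SSMs thus holds for the recurrent form. It needs neither their assumption on rounding nor $\mathsf{TC}^0\ne\mathsf{NC}^1$.

### 4.2 Success Below the Critical Horizon

**Theorem 4.2 (Matching construction).** For every finite group $G$, every $p\ge p_0$ and all $D,n$, some monotone cascade with $D$ units and precision $p$ has accuracy at least $1-n\,2^{-cD\sqrt p}$.

The two theorems give the following law.

**Corollary 4.1 (Horizon law).** For non-solvable $G$ and $p\ge p_0$, the largest length at which accuracy $0.99$ is attainable is $2^{\Theta(D\sqrt p)}$. For fixed $D$ and large $n$, the least precision that attains this accuracy is $\Theta(\log^2 n/D^2)$.

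**Why does a square root appear?** A unit can hold $k$ counters in lexicographic order. Each counter absorbs an incoming group element with constant probability, and otherwise passes a correction to the next counter. A correction escapes all $k$ counters with probability $2^{-\Theta(k)}$. Monotone counters cannot wrap around, so each needs $\Theta(k)$ bits to make overflow equally rare. This gives $p=\Theta(k^2)$.

### 4.3 Wide Layers in a Fixed Format

Theorem 4.1 is strongest when the size is fixed and the precision grows. The next result treats the opposite regime.

**Theorem 4.3 (Width barrier).** Let $G$ be non-solvable and $0<\alpha<1$. If $n>(Cd^34^p/\alpha^3)^L$, every monotone cascade of depth $L$, width $d$ and precision $p$ has accuracy at most $1/|N|+\alpha$.

In any fixed number format, accuracy $0.99$ therefore requires width of order at least $n^{1/(3L)}$.

## 5 Rounding Makes Complex States Universal

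A *rounded affine unit* evolves by $h_t=\mathrm{rd}(a_th_{t-1}+b_t)$, where $\mathrm{rd}$ rounds the real and imaginary parts to the nearest integer. Its coefficients depend only on $t$, the token and earlier layers.

**Theorem 5.1 (Universality).** Fix a deterministic automaton with $m$ states and alphabet $\Sigma$. There is a two-layer network of rounded affine units whose states, together with $t\bmod 2m^2$, determine the automaton's state at every time $t$ on every input. Moreover:

- (a) The first layer has $2m^2$ real units, and the second has one complex unit.
- (b) All multipliers have modulus at most one. All states and coefficients have $O(\log(m|\Sigma|))$ bits.
- (c) The coefficients depend on $t$ only through $t\bmod 2m^2$.

Some regular languages are $\mathsf{NC}^1$-complete (Barrington, 1989). Rounded complex-diagonal SSMs therefore have no $\mathsf{TC}^0$ simulation, even at constant precision, unless $\mathsf{TC}^0=\mathsf{NC}^1$.

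**Where does the power come from?** A small rotation moves the imaginary part by a small multiple of the real part. Near a rounding tie, this movement decides the direction of rounding. The unit can thus branch on its own state.

## 6 Proof Overview

### 6.1 Key Lemma for One Unit

For independent group elements and a representation $\rho$, the Fourier coefficient of their product is $\mathbb E\rho(g_r)\cdots\mathbb E\rho(g_1)$. To account for a hidden state, we use the profile
$$\sigma_r(h)=\mathbb E\big[\mathbf 1\{h_r=h\}\,\rho(g_r\cdots g_1)v\big].$$
It evolves by a product of linear operators of the form $\sigma\mapsto\mathbb E[\rho(g)f_*\sigma]$, where $f_*$ is pushforward by the state update.

**Key technical challenge.** Neither standard norm contracts at each step. The $\ell_1$ norm stays constant while a unit memorizes tokens, and the $\ell_2$ norm can grow when states merge. We use the $q$-variation of the profile, with $q$ slightly above one. Monotone maps cannot increase it, and it is almost equal to the $\ell_1$ norm. Lemma B.2 shows that it contracts.

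### 6.2 From Slow Contraction to Approximate Symmetry

View the vectors $\sigma(h)$ as the edges of a polygonal curve. If one step barely contracts, uniform convexity shows that rotating the curve by any $y\in N$ is almost the same as sliding along it.

Commutators of slides move points much less than the slides do. Every element of $N$ is a product of commutators, so we can iterate. Each of $k$ rounds shrinks the displacement by $2^{-k}$, while all rounds together multiply the errors by $2^{O(k)}$. Once $k^2$ exceeds $p$, most points remain on their original edge. Such an edge would be nearly fixed by $N$, which is impossible.

### 6.3 A Ladder of Horizons

We reveal unit $j$ once every $R^j$ tokens, where $R=2^{O(\sqrt p)}$. Given the revealed states, the blocks remain independent, and many block products remain spread over a coset of $N$. The next unit faces the same problem with blocks in place of tokens. Each unit therefore extends the horizon by at most a factor $R$.

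## 7 Conclusions

Monotone cascades track non-solvable groups up to length $2^{\Theta(D\sqrt p)}$. Rounding therefore does not rescue a fixed real-diagonal SSM at logarithmic precision. For complex-diagonal SSMs, rounding suffices to simulate every finite automaton.

**Limitations and future directions.** Theorem 4.2 uses general, time-dependent monotone maps and allows a small error probability. Rounded affine units, or exact tracking, may need more precision. Our lower bounds do not cover polynomial width combined with a large multiple of $\log n$ bits. Finally, we make no claim that training finds either construction.

## References

- Acerbi, Fusco (1984). Semicontinuity problems in the calculus of variations. *Arch. Rational Mech. Anal.*
- Ball, Carlen, Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*
- Barrington (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS.*
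- Doron, Meka, Reingold, Tal, Vadhan (2021). Pseudorandom generators for read-once monotone branching programs. *RANDOM.*
- Fahlman (1991). The recurrent cascade-correlation architecture. *NIPS.*
- Foerster (2017). Nonlinear computation in deep linear networks. OpenAI blog.
- Ghys (1993). Sur les groupes engendrés par des difféomorphismes proches de l'identité. *Bol. Soc. Brasil. Mat.*
- Giles et al. (1995). Constructive learning of recurrent neural networks: limitations of recurrent cascade correlation and a simple solution. *IEEE Trans. Neural Networks.*
- Grazzi et al. (2025). Unlocking state-tracking in linear RNNs through negative eigenvalues. *ICLR.*
- Gu, Dao (2023). Mamba: linear-time sequence modeling with selective state spaces. arXiv:2312.00752.
- Heo, Ngotiaoco, Irie, Gershman, Sabatini (2026). Why depth matters in parallelizable sequence models: a Lie algebraic view. arXiv:2603.05573.
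- Huang, Wen, Chi, Wei, Singh, Liang, Chen (2026). On the emergence of implicit curriculum in RLVR learning dynamics. arXiv:2602.14872.
- Knorozova, Ronca (2024). On the expressivity of recurrent neural cascades. *AAAI.*
- Li et al. (2018). Independently recurrent neural network (IndRNN). *CVPR.*
- Meka, Zuckerman (2013). Pseudorandom generators for polynomial threshold functions. *SIAM J. Comput.*
- Merrill, Petty, Sabharwal (2024). The illusion of state in state-space models. *ICML.*
- *Orbit: state tracking with orthogonal and triangular state-space models* (2027). arXiv:2612.47027.
- Peng et al. (2025). RWKV-7 "Goose" with expressive dynamic state evolution. arXiv:2503.14456.
- Santoni (2026). Yggdrasil: tree-routed recurrent experts for state tracking and fast CPU inference. arXiv:2611.29954.
- Sarrof, Veitsman, Hahn (2024). The expressive capacity of state space models: a formal language perspective. *NeurIPS.*
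- Shakerinava, Khavari, Ravanbakhsh, Chandar (2026). The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959.
- Siems et al. (2025). DeltaProduct: improving state-tracking in linear RNNs via Householder products. *NeurIPS.*

# Appendix: Complete Proofs

## A Preliminaries

In Appendices A–C, $G$ is non-solvable.

### A.1 Harmonic Analysis on $G$

Let $\mathcal R$ contain one irreducible unitary representation from each equivalence class that is nontrivial on $N$. For $\rho\in\mathcal R$, the $N$-fixed vectors form a proper $G$-invariant subspace, because $N$ is normal. That subspace is zero, so
$$\sum_{y\in N}\rho(y)=0. \tag{1}$$

Fix an orthonormal basis for each $\rho\in\mathcal R$. There are at most $M$ pairs $(\rho,v)$ with $v$ a basis vector. For a random $g\in G$, define
$$\mathrm{bias}(g)=\sum_{(\rho,v)}\|\mathbb E\rho(g)v\|.$$
Then $\|\mathbb E\rho(g)\|_{\rm op}\le\mathrm{bias}(g)$ for $\rho\in\mathcal R$. For every $u\in G$, Fourier inversion gives
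$$\Big|\mathbb P(g=u)-\frac{\mathbb P(g\in uN)}{|N|}\Big|=\Big|\sum_{\rho\in\mathcal R}\frac{\dim\rho}{M}\,\mathrm{Tr}\big(\rho(u)^{-1}\mathbb E\rho(g)\big)\Big|\le\mathrm{bias}(g). \tag{2}$$

Call $g$ *spread* if $\mathrm{bias}(g)\le1/(2M)$. Some coset of $N$ has probability at least $|N|/M$. By (2), a spread element takes every value in that coset with probability at least $1/(2M)$.

For a finite-valued $T$, let $\mathrm{bias}(g\mid T)$ be the bias of the conditional law of $g$. Then
$$\mathbb E\,\mathrm{bias}(g\mid T)=\sum_{(\rho,v)}\sum_z\big\|\mathbb E[\mathbf 1\{T=z\}\rho(g)v]\big\|. \tag{3}$$

### A.2 Standard Facts and Constants

For a finite sequence $\tau$ of vectors in a Hilbert space, write $\|\tau\|_q=(\sum_i\|\tau_i\|^q)^{1/q}$.

**Fact A.1 (Ball, Carlen and Lieb, 1994).** For $1<q\le2$,
$$\Big\|\frac{\tau+\tau'}2\Big\|_q^2+(q-1)\Big\|\frac{\tau-\tau'}2\Big\|_q^2\le\frac{\|\tau\|_q^2+\|\tau'\|_q^2}2.$$
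The cited inequality is for $L_q$. Our space embeds isometrically in $L_q$ by pairing each entry with a suitably scaled Gaussian vector.

**Fact A.2 (Hardy–Littlewood).** Let $E\subset\mathbb R$ be measurable. The points that lie in some interval $I$ with $|E\cap I|>\lambda|I|$ have measure at most $2|E|/\lambda$.

**Fact A.3 (McShane).** A bounded real Lipschitz function on a subset of $\mathbb R$ extends to $\mathbb R$ with the same bound and Lipschitz constant.

We use the constants
$$k=\lceil\sqrt{p+3}\,\rceil,\qquad \ell=(4M)^k,\qquad \lambda=\frac{2^{-k}}{8M\ell},\qquad \varepsilon=\frac{2^{-k}}{400M^3\ell^2},$$
$$\delta=\frac{\varepsilon^3}{35},\qquad \eta=\frac{\delta}{2p},\qquad q=1+\eta,\qquad \kappa=\frac{\eta\delta^2}{32M}.$$
In particular, $1/\kappa\le2^{O(\sqrt p)}$. For sequences with at most $2^p$ entries, Hölder's inequality and $2^{-p\eta}\ge1-\delta/2$ give
$$(1-\delta/2)\|\tau\|_1\le\|\tau\|_q\le\|\tau\|_1. \tag{4}$$

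## B Fourier Contraction for One Unit

Fix $\rho\in\mathcal R$, acting on a space $V$, and an integer $w\le2^p$. Write $[w]=\{1,\dots,w\}$.

### B.1 No Approximate Monotone Symmetry

Let $\gamma:[0,1)\to V$ take unit-vector values and be constant on each of at most $w$ intervals that partition $[0,1)$.

A *slide* is a strictly monotone, measure-preserving bijection $\psi:A\to B$ between measurable subsets of $[0,1)$. Its *defect* is $1-|A|$. Its *error* for $y\in N$ is
$$\sup_{x\in A}\|\gamma(\psi x)-\rho(y)\gamma(x)\|.$$
We compose slides wherever the composition is defined. Defects are subadditive under composition. Errors are also subadditive, with the group elements multiplied in the same order. The inverse slide has the same defect, and the same error for $y^{-1}$.

**Lemma B.1 (Rigidity).** Some $y\in N$ has no slide whose defect and error are both at most $\varepsilon$.

*Proof.* Suppose every $y\in N$ has such a slide. Commutators generate $N$, so each $y$ is a product of at most $M$ commutators of elements of $N$. Fix one such expression for each $y$. A commutator of slides is increasing. Substituting slides into these expressions gives increasing slides $\psi_y$ with defect and error at most $\varepsilon_1=4M\varepsilon$.

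*Step 1: Lipschitz truncation.* Consider one slide $\psi=\psi_y:A\to B$. Remove $x$ from $A$ if it lies in an interval where $[0,1)\setminus A$ has density above $\lambda$. Also remove $x$ if $\psi x$ lies in an interval where $[0,1)\setminus B$ has density above $\lambda$. By Fact A.2, the restricted slide has defect at most $5\varepsilon_1/\lambda$.

For remaining points $x<x'$, the original sets satisfy $|A\cap[x,x']|=|B\cap[\psi x,\psi x']|$. Each intersection fills at least a $1-\lambda$ fraction of its interval. Hence
$$1-\lambda\le\frac{\psi x'-\psi x}{x'-x}\le\frac1{1-\lambda}.$$
So $\psi-\mathrm{id}$ is $2\lambda$-Lipschitz and bounded by one on the remaining points. By Fact A.3, the restricted slide extends to a homeomorphism $\tilde\psi_y$ of $\mathbb R$ with these two properties.

Let $W$ be a word of length at most $\ell$ in the maps $\tilde\psi_y^{\pm1}$. Its difference quotients lie in $[(1-2\lambda)^\ell,(1-2\lambda)^{-\ell}]$. Since $2\lambda\ell\le1/2$, the function $W-\mathrm{id}$ is $4\lambda\ell$-Lipschitz.

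*Step 2: Shrinking commutators.* The *displacement* of $W$ is $\sup_x|Wx-x|$. Let $U=\mathrm{id}+u$ and $U'=\mathrm{id}+u'$ be words of length at most $\ell$ and displacement at most $s$. Then
$$|UU'x-U'Ux|\le|u(U'x)-u(x)|+|u'(Ux)-u'(x)|\le8\lambda\ell s.$$
Thus the commutator $(UU')(U'U)^{-1}$ has displacement at most $8\lambda\ell s$.

Set $W^0_y=\tilde\psi_y$. Obtain $W^{i+1}_y$ by substituting the words $W^i$ into the fixed expression for $y$. The word $W^i_y$ has length at most $(4M)^i$ and evaluates to $y$ in $N$. Let $s_i$ be the largest displacement at level $i$. Then $s_0\le1$, and for $i<k$,
$$s_{i+1}\le8M\lambda\ell s_i=2^{-k}s_i.$$
Therefore $s_k\le2^{-k^2}\le1/(8w)$.

*Step 3: Contradiction.* Evaluate each word $W^k_y$ using the restricted slides. Where it is defined, it agrees with its extension. The defects of all these words sum to at most $M\ell\cdot5\varepsilon_1/\lambda=2/5$. The points within $s_k$ of a jump of $\gamma$ have measure at most $1/4$.

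Some $x$ therefore lies in every domain and is farther than $s_k$ from every jump. For this point, $\gamma(W^k_yx)=\gamma(x)$, so
$$\|\gamma(x)-\rho(y)\gamma(x)\|\le\ell\varepsilon_1<1\qquad\text{for all }y\in N.$$
Averaging over $y$ and using (1) gives $\|\gamma(x)\|<1$, a contradiction. ∎

### B.2 Contraction in $q$-variation

For $\sigma:[w]\to V$, write $\sigma(I)=\sum_{h\in I}\sigma(h)$ and $(f_*\sigma)(h)=\sigma(f^{-1}(h))$. Define the norm
$$\Phi(\sigma)=\max\Big(\sum_i\|\sigma(I_i)\|^q\Big)^{1/q},$$
where the maximum is over partitions of $[w]$ into intervals. By (4),
$$(1-\delta/2)\|\sigma\|_1\le\Phi(\sigma)\le\|\sigma\|_1. \tag{5}$$

**Lemma B.2 (Contraction).** Let $(f,g)$ be a random pair, with $f:[w]\to[w]$ monotone and $g\in G$. Put $\sigma'=\mathbb E[\rho(g)f_*\sigma]$. Then $\Phi(\sigma')\le\Phi(\sigma)$. If $g$ is spread, then $\Phi(\sigma')\le(1-\kappa)\Phi(\sigma)$.

*Proof.* The preimage of an interval under a monotone map is an interval, possibly empty. Hence $\Phi(\rho(g)f_*\sigma)\le\Phi(\sigma)$, and convexity gives the first claim.

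For the second, normalize $\|\sigma\|_1=1$ and suppose that $\Phi(\sigma')>(1-\kappa)\Phi(\sigma)$. Let $(I_i)$ be an optimal partition for $\sigma'$, listed in order. Define
$$\tau_i=\sigma'(I_i),\qquad X_i=\rho(g)\,\sigma(f^{-1}(I_i)).$$
Then $\mathbb EX=\tau$ and $\|X\|_q\le\Phi(\sigma)\le1$. Also, $\|\tau\|_1\ge(1-\kappa)(1-\delta/2)\ge1-\delta$.

*Step 1: Outcomes close to the mean.* Apply Fact A.1 to $X$ and $\tau$, and take expectations. Jensen's inequality gives $\mathbb E\|(X+\tau)/2\|_q^2\ge\|\tau\|_q^2$. Therefore
$$\mathbb E\|X-\tau\|_q^2\le\frac2\eta\big(\Phi(\sigma)^2-\Phi(\sigma')^2\big)\le\frac{4\kappa}\eta.$$
By (4), $\mathbb E\|X-\tau\|_1^2\le16\kappa/\eta=\delta^2/(2M)$.

Since $g$ is spread, every element of some coset $g_0N$ has probability at least $1/(2M)$. For each $y\in N$, we can thus choose an outcome $(f_y,g_y)$ whose value $X^y$ of $X$ satisfies
$$g_y=g_0y^{-1},\qquad\|X^y-\tau\|_1\le\delta.$$

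*Step 2: Lengths and directions.* Divide $[0,1)$ into consecutive segments of lengths $\|\sigma(h)\|$. On each nonempty segment, set $\gamma=\sigma(h)/\|\sigma(h)\|$. Let $J^y_i$ be the union of the segments with $h\in f_y^{-1}(I_i)$. For each $y$, these intervals partition $[0,1)$ in increasing or decreasing order of $i$, and
$$X^y_i=\int_{J^y_i}\rho(g_y)\gamma.$$
We have $|J^y_i|\ge\|X^y_i\|$ and $\|X^y\|_1\ge1-2\delta$. It follows that
$$\sum_i\big||J^y_i|-\|\tau_i\|\big|\le3\delta. \tag{6}$$
Let $\theta_i=\tau_i/\|\tau_i\|$, or any unit vector if $\tau_i=0$. Then
$$\sum_i\int_{J^y_i}\|\rho(g_y)\gamma-\theta_i\|^2=2-2\sum_i\mathrm{Re}\langle X^y_i,\theta_i\rangle\le4\delta. \tag{7}$$
Call $x\in J^y_i$ *bad for $y$* if $\|\rho(g_y)\gamma(x)-\theta_i\|>\varepsilon/2$. By (7), the points that are bad for $y$ have measure at most $16\delta/\varepsilon^2$.

*Step 3: Building slides.* For each $i$, map an open subinterval of $J^e_i$ of length $\min(|J^e_i|,|J^y_i|)$ isometrically into $J^y_i$. Use translations if the two partitions have the same orientation, and reflections otherwise. This defines a slide $\psi_y$. By (6), its defect is $\frac12\sum_i\big||J^e_i|-|J^y_i|\big|\le3\delta$.

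Remove $x$ if $x$ is bad for $e$ or $\psi_yx$ is bad for $y$. The defect is now at most $3\delta+32\delta/\varepsilon^2\le\varepsilon$. On the remaining points,
$$\|\rho(g_y)\gamma(\psi_yx)-\rho(g_e)\gamma(x)\|\le\varepsilon.$$
Since $g_y^{-1}g_e=y$, the error for $y$ is at most $\varepsilon$. This holds for every $y\in N$, contradicting Lemma B.1. ∎

**Corollary B.1.** Let $(f_i,g_i)_{i\le r}$ be independent pairs as in Lemma B.2, and suppose $S$ of the $g_i$ are spread. Let $h_r=f_r\circ\dots\circ f_1(h_0)$ with $h_0$ fixed. For every unit vector $v$,
$$\sum_h\big\|\mathbb E[\mathbf 1\{h_r=h\}\rho(g_r\cdots g_1)v]\big\|\le2(1-\kappa)^S.$$

*Proof.* By independence, the profiles of Section 6.1 satisfy $\sigma_i=\mathbb E[\rho(g_i)(f_i)_*\sigma_{i-1}]$. Also $\Phi(\sigma_0)=1$. Apply Lemma B.2 at each step, and then (5). ∎

## C Lower Bounds for Cascades

### C.1 Blocks and Transcripts

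Consider a sequence of finite-state *stages*. The transition map of a stage at time $t$ is determined by $t$, $x_t$ and the previous states of earlier stages. Fix positive integers $r_1,r_2,\dots$.

A level-$0$ block is one position, and its transcript is empty. A level-$j$ block $B$ consists of $r_j$ consecutive level-$(j-1)$ blocks. Given the states of stages $1,\dots,j$ just before $B$, its *transcript* $T_B$ lists the transcripts of its sub-blocks and the final state of stage $j$. The starting states and $T_B$ determine the final states of stages $1,\dots,j$.

Let $g_B$ be the product of the tokens in $B$, and set
$$\beta_j=\max\ \mathbb E\,\mathrm{bias}(g_B\mid T_B),$$
with the maximum over level-$j$ blocks and starting states. Tokens are uniform, so $\beta_0=0$. We use three observations.

**Independence.** Condition on the transcripts of all sub-blocks of $B$. This fixes the states of stages $1,\dots,j-1$ at every sub-block boundary. The conditioning event is therefore an intersection of events about disjoint sets of tokens.

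Let $f_i$ be the composite map of stage $j$ over sub-block $i$, and let $g_i$ be the product of that sub-block. The pairs $(f_i,g_i)$ are conditionally independent. Each $g_i$ has the conditional law given its own starting states and transcript.

**Many spread blocks.** Suppose $\beta_{j-1}\le1/(4M)$. Given the earlier transcripts, the conditional law of $g_i$ is spread with probability at least $1/2$, by Markov's inequality. Conditioning successively, the number $S$ of spread sub-blocks satisfies
$$\mathbb E(1-\kappa)^S\le(1-\kappa/2)^{r_j}. \tag{8}$$

**Accuracy.** Suppose that $J$ stages contain the whole network and that a level-$J$ block has length at most $n-1$. Place such a block $B$ so that it ends at position $n-1$. Condition on all tokens outside $B$. The output is then determined by $T_B$, and it is correct for exactly one value of $g_B$. By (2),
$$\text{accuracy}\le1/|N|+\beta_J. \tag{9}$$

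### C.2 Proof of Theorem 4.1

Take the $D$ units as stages. Compositions of monotone maps are monotone. If $\beta_{j-1}\le1/(4M)$, then (3), Corollary B.1 and (8) give
$$\beta_j\le2Me^{-\kappa r_j/2}.$$
Set $R=\lceil(2/\kappa)\ln(8M^2)\rceil$ and $r_1=\dots=r_{D-1}=R$. By induction, $\beta_j\le1/(4M)$ for all $j<D$.

Set $r_D=\lfloor(n-1)/R^{D-1}\rfloor$. If $r_D\ge1$, then $r_D\ge n/(2R^{D-1})$. Since $\kappa/4\ge1/R$, (9) gives
$$\text{accuracy}\le1/|N|+2M\exp(-n/R^D).$$
If $r_D=0$, this bound exceeds one and holds trivially. Finally, $R\le2^{C\sqrt p}$. ∎

### C.3 Proof of Theorem 4.3

By changing $C$, we may assume $\alpha\le1/(4M)$. Label each unit's states in order by integers in $[w]$, where $w=2^p$. We use two stages for each layer. We show that if $\beta\le1/(4M)$ before these stages, then $\beta\le\alpha$ after them.

**The sign stage.** This auxiliary stage has a state in $\{\pm1\}^d$. Coordinate $j$ flips whenever the update of the layer's $j$th unit fails to be nondecreasing.

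Each character of this state evolves as a two-state monotone unit. Expand the indicators in (3) in the $2^d$ characters. Corollary B.1 and (8), with the value $\kappa_1$ of $\kappa$ at $p=1$, give
$$\beta\le2^{d+1}Me^{-\kappa_1r/2}.$$
This is at most $\alpha/(2M)$ for some $r=O(d+\log(1/\alpha))$.

**The state stage.** This stage is the layer itself. Condition on the transcripts of its $r$ sub-blocks. They fix the orientation of each unit's map on each sub-block. Let $Z\in[w]^d$ be the final state. Let $Z^{(i)}$ be the final state after independently resampling the pair $(f_i,g_i)$.

We use the classical influence argument for monotone functions. Fix a unit $j$. Let $m_i$ be the expectation of $Z_j$ given the first $i$ pairs, and let $m_i'$ be its value with pair $i$ resampled. All later maps have fixed orientations, so they cannot change which of $Z_j$ and $Z^{(i)}_j$ is weakly larger. Hence
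$$\mathbb P(Z_j\ne Z_j^{(i)})\le\mathbb E|Z_j-Z_j^{(i)}|=\mathbb E|m_i-m_i'|\le2\,\mathbb E|m_i-m_{i-1}|.$$
The martingale increments satisfy $\sum_i\mathbb E(m_i-m_{i-1})^2\le w^2/4$. Cauchy–Schwarz and a union bound over units give
$$\frac1r\sum_i\mathbb P(Z\ne Z^{(i)})\le\frac{dw}{\sqrt r}.$$

The element $g_i$ is independent of $Z^{(i)}$ and the other pairs jointly. For every $i$ and $(\rho,v)$, it follows that
$$\sum_z\big\|\mathbb E[\mathbf 1\{Z=z\}\rho(g_r\cdots g_1)v]\big\|\le2\,\mathbb P(Z\ne Z^{(i)})+\mathrm{bias}(g_i).$$
Average over $i$ and the transcripts, and sum over $(\rho,v)$. This gives $\beta\le2Mdw/\sqrt r+\alpha/2$, which is at most $\alpha$ for $r=\lceil(4Mdw/\alpha)^2\rceil$.

The two stages multiply the block length by at most $Cd^34^p/\alpha^3$. Induction over the layers and (9) finish the proof. ∎

## D Proof of Theorem 4.2

We build a randomized cascade and then fix its random choices.

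**States and labels.** In this section, let $k=\lfloor\sqrt p\rfloor$. Each unit has state set $\mathcal B=\{0,\dots,2^k-1\}^k$ and starts at $0$. We order $\mathbb Z_{\ge0}^k$ lexicographically, with the first coordinate most significant.

Let $\nu:\mathbb Z\to G$ have period $M$ and enumerate $G$, with $\nu(0)=e$. The label of a state is $\Lambda(z)=\nu(z_1)\cdots\nu(z_k)$.

At each time, a unit receives a *correction* $y\in G$. Unit $1$ receives $x_t$. If a unit moves from $z$ to $z'$, it passes $\Lambda(z')^{-1}y\Lambda(z)$ to the next unit. Let $y^{\rm out}_t$ be the correction leaving unit $D$. Telescoping gives
$$x_t\,\Lambda(h^1_{t-1})\cdots\Lambda(h^D_{t-1})=\Lambda(h^1_t)\cdots\Lambda(h^D_t)\,y^{\rm out}_t.$$
The network outputs the product of its final labels. This is correct whenever $y^{\rm out}_t=e$ for all $t$.

**Updates.** All random choices are independent across units and times. If $y=e$, the unit does not move. Otherwise, it resets to $0$ with probability $2^{-k/2}$.

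If it does not reset, it draws $u_1,\dots,u_k$ uniformly from $\{0,\dots,M-1\}$ and sets $y_0=y$. For $i=1,\dots,k$, it computes
$$\hat z_i=z_i+u_i\mathbf 1\{y_{i-1}\ne e\},\qquad y_i=\nu(\hat z_i)^{-1}y_{i-1}\nu(z_i).$$
It then moves to the largest element of $\mathcal B$ that is at most $\hat z$. We say that it *overflows* if $\hat z\notin\mathcal B$.

Fix $y$ and the random choices. The increment of $z_i$ depends only on $z_1,\dots,z_{i-1}$, so $z\mapsto\hat z$ is lexicographically increasing. The final projection and the reset are nondecreasing. The incoming correction is a function of $t$, $x_t$ and the previous states of earlier units. Every outcome of the random choices therefore gives a monotone cascade.

**Failure probability.** Fix the input and the random choices of all earlier units. This fixes the times at which a given unit receives a correction other than $e$. Call these times *active*. At an active time, the unit passes on a nontrivial correction only in one of three cases.

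1. It resets. This has probability $2^{-k/2}$.
2. It overflows. This requires at least $2^k/M$ consecutive active times without a reset, ending at the current one. The probability is at most $\exp(-2^{k/2}/M)$.
3. Neither occurs, and $y_k\ne e$. Whenever $y_{i-1}\ne e$, the fresh choice $u_i$ makes $y_i$ uniform on $G$. Once some $y_i$ equals $e$, all later ones do. The probability is at most $(1-1/M)^k$.

For $p\ge p_0$, these probabilities sum to at most $2^{-c\sqrt p}$. At inactive times, the unit passes on $e$. Induction over the units gives $\mathbb P(y^{\rm out}_t\ne e)\le2^{-cD\sqrt p}$.

By a union bound, every input fails with probability at most $n2^{-cD\sqrt p}$. Some fixed outcome of the random choices has at most this error on uniform inputs. ∎

## E Proof of Theorem 5.1

Label the automaton's states $0,\dots,m-1$, with initial state $0$. Write the complex state $x+\mathrm iy$ as $(x,y)$. It starts at $(0,0)$ and will remain in $\{0,\dots,m-1\}^2$. Choose a power of two $\theta$ with $1/(8m)<\theta\le1/(4m)$.

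**Conditional shifts.** For $0\le j<m$, take
$$a=1-\theta^2\pm\mathrm i\theta,\qquad b=\pm\mathrm i\big(\tfrac12-\theta(j-\tfrac12)\big).$$
Then $|a|^2=1-\theta^2+\theta^4<1$, and
$$ah+b=\big(x-\theta^2x\mp\theta y\big)+\mathrm i\Big(y-\theta^2y\pm\big[\tfrac12+\theta(x-j+\tfrac12)\big]\Big).$$
The real part is within $5/16$ of $x$. In the imaginary part, $\theta^2y\le\theta/4$ and $\theta/2\le|\theta(x-j+\frac12)|\le\frac14$. Rounding therefore gives the move
$$U_j^\pm:(x,y)\mapsto\big(x,\;y\pm\mathbf 1\{x\ge j\}\big).$$

**Erasure.** Take $a=1-\theta$ and $b=(\theta-1)/2$. The real part becomes $x-\frac12-\theta(x-\frac12)$, and the imaginary part changes by at most $1/4$. Rounding gives
$$E:(x,y)\mapsto\big(\max(x-1,0),\;y\big).$$

**Any map in $m^2$ steps.** Let $\varphi$ be any self-map of $\{0,\dots,m-1\}$, and put $\varphi(-1)=0$. The following program sends $(x,0)$ to $(\varphi(x),0)$.

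1. For $j=0,\dots,m-1$ in order, apply $U_j^\pm$ exactly $|\varphi(j)-\varphi(j-1)|$ times, using the sign of this difference. If $j\le x$, this moves the imaginary part from $\varphi(j-1)$ to $\varphi(j)$. If $j>x$, it does nothing. The state stays in range and ends at $(x,\varphi(x))$.
2. Apply $E$ exactly $m-1$ times, reaching $(0,\varphi(x))$.
3. Multiply by $-\mathrm i$, reaching $(\varphi(x),0)$.

The program has at most $m(m-1)+(m-1)+1=m^2$ steps. We pad it to exactly $m^2$ steps with $a=1$, $b=0$.

**Running in real time.** Split the input into blocks of $m^2$ tokens. Unit $j$ of the first layer stores an integer code of $x_t$ when $t\equiv j\pmod{2m^2}$, using $a=0$. At other times it holds its value, using $a=1$ and $b=0$. This layer always contains the previous block and the part of the current block read so far.

During each block, the complex unit runs the program for the transition map $\varphi$ of the previous block. During the first block, the initial buffer entries are a reserved blank symbol, which we interpret as the identity. By induction, the unit enters each block holding the automaton's state $x$ from the start of the previous block.

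The buffer and $t\bmod 2m^2$ identify the program and its current step. During part 1, the real part is $x$. During part 2, the imaginary part is $\varphi(x)$. Afterwards, the real part is $\varphi(x)$. In every case the readout recovers $\varphi(x)$. Applying the buffered tokens of the current block then gives the automaton's present state. All states and coefficients are dyadic numbers with $O(\log(m|\Sigma|))$ bits. ∎
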